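# Restricted simplicial decomposition with three columns: the optimal dimension-free rate for convex constrained problems

Claude

*Autonomous unpublished manuscript*

A version of Restricted Simplicial Decomposition is given whose master problem is always a minimization over a triangle. Its subproblem minimizes a linear function over the feasible region. For a smooth, strongly convex objective, under strict complementarity and a stability condition on the subproblem, the method reaches accuracy ε in O(log²(1/ε)) iterations. Nonlinear constraints may be binding, and the bound involves neither the number of variables nor the dimension of the optimal face. On every compact convex semialgebraic region the two conditions hold for almost all linear perturbations of the objective. A matching lower bound shows that, in high dimension, no deterministic method using the same subproblem achieves a better order under these assumptions, whatever its memory.

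## 1. Introduction

Restricted Simplicial Decomposition (RSD) alternates between a subproblem with a linear objective and a master problem over at most r retained extreme points and one earlier iterate. For linear constraints, Hearn, Lawphongpanich and Ventura (1985, 1987) proved finite convergence when r exceeds the dimension of the optimal face. Ventura and Hearn (1993) carried the strategy over to convex constraints, but their finiteness theorem again needs a large r, and it requires all nonlinear constraints to be slack at the solution. In their experiments nonlinear constraints were binding, and a very small r already removed much of the zig-zagging. This raises the question of how fast simplicial decomposition can be when nonlinear constraints bind and the size of the master problem is an absolute constant.

We answer this question for smooth, strongly convex objectives at nondegenerate solutions. If the rule that discards a column is replaced by one that merges two columns, then three columns give an error of at most C exp(−c√k) after k iterations (Theorem 4.1). No deterministic method can improve the order √k with constants independent of the dimension, even if it keeps every column and chooses its cost vectors freely (Theorem 6.1). The classical rule, in contrast, can fail to be O(k^{−1−ε}) for every ε > 0 whenever r is at most the dimension of the optimal face (Theorem 3.2). As in the original RSD, our subproblem is linear minimization over the feasible region. We make no claim about the Topkis–Veinott subproblem used by Ventura and Hearn.

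Linear rates for this subproblem are known on strongly convex regions when the gradient does not vanish (Levitin and Polyak, 1966), and on polytopes when a vertex decomposition is stored (Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2015). The decomposition can be avoided by using further structure of a polytope (Garber and Meshi, 2016; Garber, 2026a), and there is a specialized linearly convergent method for the spectrahedron (Garber, 2026b). Bredies et al. (2024) obtain an asymptotic linear rate for a fully corrective method when the optimal face has finitely many extreme points. Polynomial lower bounds for classes that allow degenerate solutions are given by Lan (2013) and Grimmer and Liu (2026). Our regions may be flat in some directions and curved in others. Theorem 6.1 shows that this combination excludes a dimension-free linear rate even at nondegenerate solutions.

The closest earlier result is due to Davis and Jiang (2025). They give a dimension-free local bound of O(log³(1/ε)) oracle calls for typical unconstrained nonsmooth problems, a setting to which ours is related by duality. Our stability condition is a version of their Verdier condition, and its verification follows the approach of Davis, Drusvyatskiy and Jiang (2021). Merging columns is dual to the aggregation of Kiwiel (1983). Averaged columns also occur in Mitradjieva and Lindberg (2013), and restarts governed by a gap in Kerdreux, d'Aspremont and Pokutta (2019).

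## 2. Problem formulation and the RSD3 algorithm

The problem is

$$\min\{f(x): x\in S\},\tag{2.1}$$

where S ⊂ ℝⁿ is typically given by convex inequalities. Norms are Euclidean, a dot denotes the inner product, and H(·) denotes the convex hull. Two assumptions are in force throughout.

**Assumption 2.1.** S is nonempty, compact and convex, with diameter at most D.

**Assumption 2.2.** On S, the function f is μ-strongly convex and has an L-Lipschitz gradient, where 0 < μ ≤ L.

Let x* be the solution, and define

$$h(x)=f(x)-f(x^*),\qquad \gamma(x)=\max_{v\in S}\nabla f(x)\cdot(x-v),\qquad \ell(x)=\nabla f(x^*)\cdot(x-x^*).$$

Convexity gives 0 ≤ ℓ ≤ h ≤ γ on S. The *optimal face* is F = {x ∈ S : ℓ(x) = 0}.

When RSD already holds r extreme points, the incoming one replaces the one of least weight, and the current iterate is retained to ensure descent. The new algorithm instead keeps an earlier iterate a, the *anchor*, and a weighted average y of all columns generated since the anchor was chosen.

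**RSD3 Algorithm.**

*Step 0.* Choose x⁰ ∈ S and set k = 0.

*Step 1* (subproblem). Find $v^k\in\arg\min\{\nabla f(x^k)\cdot v: v\in S\}$. If $\gamma(x^k)=0$, terminate.

*Step 2* (anchor). If k ∈ {0, 1, 4, 9, …}, or if $\gamma(x^k)\le\frac12\gamma(a)$, set $a=x^k$ and $y=v^k$.

*Step 3* (master problem). Let $x^{k+1}=\lambda_a a+\lambda_y y+\lambda_v v^k$ minimize f over $\mathrm H(a,y,v^k)$, where the λ's are convex weights. Replace y by

$$\frac{\lambda_y y+\lambda_v v^k}{\lambda_y+\lambda_v}.$$

Set k = k + 1 and return to Step 1.

Ties may be broken arbitrarily. The algorithm has no parameters and uses none of the constants in the assumptions. If it terminates, we continue the sequence by x*.

## 3. Global convergence

By scaling x and f, we take L = D = 1 in the proofs of Sections 3 and 4. Then μ ≤ 1.

At the start of Step 3, $x^k$ lies on the segment [a, y], so the triangle contains $[x^k,v^k]$. Hence $f(x^{k+1})<f(x^k)\le f(a)$ and $\lambda_y+\lambda_v>0$, and the algorithm is well defined.

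**Lemma 3.1.** *Let L = D = 1. Every point z of the triangle of iteration k satisfies*

$$\tfrac{\mu}{2}\|z-x^{k+1}\|^2\le f(z)-f(x^{k+1})\le\nabla f(z)\cdot(z-x^{k+1})\le\tfrac{2}{\mu}\bigl(f(z)-f(x^{k+1})\bigr).\tag{3.1}$$

*If $h(x^k)<\frac12$, then*

$$f(x^k)-f(x^{k+1})\ge\tfrac12\gamma(x^k)^2.\tag{3.2}$$

**Proof.** The first inequality in (3.1) follows from strong convexity and the optimality of $x^{k+1}$, and the second from convexity. Smoothness bounds the third expression by $f(z)-f(x^{k+1})+\frac12\|z-x^{k+1}\|^2$, which gives the last inequality. Smoothness also gives

$$f(x^{k+1})\le f(x^k)-t\gamma(x^k)+\tfrac12t^2\quad\text{for }0\le t\le1.\tag{3.3}$$

If $h(x^k)<\frac12$, the choice t = 1 shows that $\gamma(x^k)<1$. The choice $t=\gamma(x^k)$ then gives (3.2). □

**Theorem 3.1.** *The iterates of RSD3 satisfy $h(x^k)\le 2LD^2/(k+2)$ for k ≥ 1.*

**Proof.** This is the usual Frank–Wolfe induction, using γ ≥ h and t = 2/(k + 2) in (3.3). □

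The classical rule can be almost this slow. The following proof adapts an argument of Canon and Cullum (1968).

**Theorem 3.2.** *Let S be a polytope with F ≠ S, and suppose that x\* is not in the convex hull of any r vertices. Apply RSD with parameter r and vertex solutions of the subproblem, starting from x⁰ ∈ S∖F sufficiently near x\*. Then there is no ε > 0 for which $h(x^k)=O(k^{-1-\varepsilon})$.*

**Proof.** Let Z be the union of the convex hulls of r vertices. Take x⁰ with f(x⁰) < min_Z f, and let δ > 0 be the distance from Z to {x ∈ S : f(x) ≤ f(x⁰)}. For k ≥ 1 we have $x^k=(1-t)x^j+tz$ with j < k, z ∈ Z and 0 ≤ t < 1. Here

$$\frac1{1-t}=1+\frac{\|x^k-x^j\|}{\|x^k-z\|}\le\exp\bigl(\|x^k-x^j\|/\delta\bigr).$$

Since $\ell(x^k)\ge(1-t)\ell(x^j)$, induction gives

$$h(x^k)\ge\ell(x^k)\ge\ell(x^0)\exp\Bigl(-\delta^{-1}\sum_{i<k}\|x^{i+1}-x^i\|\Bigr).$$

Each iterate is feasible for the next master problem, so $\|x^{i+1}-x^i\|^2\le\frac2\mu(h(x^i)-h(x^{i+1}))$. By the Cauchy–Schwarz inequality, the steps with $2^m\le i<2^{m+1}$ have total length at most $(2^{m+1}h(x^{2^m})/\mu)^{1/2}$. If $h(x^k)=O(k^{-1-\varepsilon})$, these lengths are summable. Then $h(x^k)$ is bounded away from zero, a contradiction. □

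When r ≤ dim F, the hypothesis on x* holds at almost every point of F. The case r = 1 is the Frank–Wolfe method, whose master problem has two columns.

## 4. Nearly linear convergence

Let V be the subspace parallel to the affine hull aff F. Let P be the orthogonal projector onto V, and put Q = I − P. The rate theorem requires two more assumptions.

**Assumption 4.1** (strict complementarity). For some ρ ∈ (0, D], F contains x* + d for all d ∈ V with ‖d‖ ≤ ρ.

**Assumption 4.2** (stability). There are K, K₁, α > 0 such that, for every u ∈ ℝⁿ, each minimizer v of u·v over S satisfies

$$\operatorname{dist}(v,\operatorname{aff}F)\le K\|u-\nabla f(x^*)\|,\qquad \operatorname{dist}(v,F)\le K_1\|u-\nabla f(x^*)\|^{\alpha}.$$

Sufficient conditions are given in Section 5. After scaling we may suppose that K ≥ 1. Using the points x* + d in the definition of γ shows that

$$\|P\nabla f(x)\|\le\gamma(x)/\rho\quad\text{for }x\in S.\tag{4.1}$$

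*Cycle j* consists of the 2j + 1 iterations with j² ≤ k < (j + 1)². Put

$$c_0=\Bigl(\frac{\mu^2\rho}{70K}\Bigr)^2,\qquad \beta=\frac{\mu\rho^2}{72}.$$

Write $\bar h$ for the error at the start of a cycle. Call the cycle *stalled* if $0<\bar h<\frac12$ and f decreases during the cycle by at most $c_0\bar h$. We will show that in a stalled cycle the improvement over the anchor grows geometrically, so that the cycle must be short.

A *run* is a maximal sequence of iterations with the same anchor. Fix a run of m iterations in a stalled cycle. Denote its iterates by $a=x_0,x_1,\dots,x_m$ and its columns by $v_0,\dots,v_{m-1}$, and set

$$\gamma_i=\gamma(x_i),\qquad G_i=f(a)-f(x_i),\qquad \Delta_i=G_{i+1}-G_i,\qquad A_i=\nabla f(a)\cdot(a-x_i).$$

By Step 2, $\gamma_i>\frac12\gamma_0$ for i < m. By Lemma 3.1 and $\gamma_0\ge h(a)\ge\frac12\bar h$, for 1 ≤ i ≤ m,

$$\tfrac18\bar h^2\le\tfrac12\gamma_0^2\le G_i\le c_0\bar h,\qquad \tfrac\mu2\|a-x_i\|^2\le G_i\le A_i\le\tfrac2\mu G_i.\tag{4.2}$$

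For i ≥ 1, Step 3 represents $x_i$ as $a+\theta_i(y_i-a)$, where $0<\theta_i\le1$ and $y_i\in\mathrm H(v_0,\dots,v_{i-1})$. Put θ₀ = 0. There are $s_i,t_i\ge0$ with

$$x_{i+1}-a=s_i(x_i-a)+t_i(v_i-a),\qquad \theta_{i+1}=s_i\theta_i+t_i.\tag{4.3}$$

Indeed, take s₀ = 0 and t₀ = θ₁, and for i ≥ 1 take $s_i=\lambda_y/\theta_i$ and $t_i=\lambda_v$.

Finally, let

$$R=(2\bar h/\mu)^{1/2},\qquad \omega=K_1R^\alpha,\qquad p=Q\nabla f(a).$$

Strong convexity and Assumption 4.2 give

$$\|x_i-x^*\|\le R,\qquad\|Q(v_i-x^*)\|\le KR,\qquad\operatorname{dist}(v_i,F)\le\omega.\tag{4.4}$$

The first lemma compares each new column with the anchor in the directions orthogonal to the face.

**Lemma 4.1.** *For 0 ≤ i < m, we have $p\cdot(a-v_i)\ge\frac12\bar h-\omega\gamma_i/\rho$.*

**Proof.** By convexity, (4.1) and (4.2),

$$p\cdot(a-x^*)\ge h(a)-\gamma_0R/\rho\ge\Bigl(1-c_0-\frac{2\sqrt{c_0}}{\rho\sqrt\mu}\Bigr)\bar h.$$

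Let z be the point of F nearest to $v_i$. Then $\nabla f(x_i)\cdot(v_i-z)\le0$ and Q(z − x*) = 0, so

$$Q\nabla f(x_i)\cdot(v_i-x^*)\le-P\nabla f(x_i)\cdot(v_i-z)\le\omega\gamma_i/\rho.$$

Replacing $Q\nabla f(x_i)$ by p changes the left side by at most $\|a-x_i\|KR\le2K\sqrt{c_0}\,\bar h/\mu$. The result follows because

$$c_0+\frac{2\sqrt{c_0}}{\rho\sqrt\mu}+\frac{2K\sqrt{c_0}}{\mu}<\frac12.\qquad\square$$

**Lemma 4.2.** *There is h₀ ∈ (0, ½), depending only on μ, ρ, K, K₁ and α, with the following property. In every run of a stalled cycle with $\bar h\le h_0$, and for 1 ≤ i ≤ m:*

(i) $G_i\ge\frac12(1+\beta)^{i-1}\gamma_0^2$;

(ii) $\theta_i<1$;

(iii) $(\mu G_i)^{1/2}\le2(\gamma_0+\gamma_i)/\rho$.

**Proof** (by induction). Suppose that the statements hold for all indices l with 1 ≤ l < i. For these indices $\gamma_0<2\gamma_l$, so (iii) and (3.2) yield

$$\Delta_l\ge\tfrac12\gamma_l^2\ge\beta G_l.$$

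Together with $G_1\ge\frac12\gamma_0^2$, this proves (i) at i. It also gives $\gamma_l^2\ge\beta(1+\beta)^{l-1}\gamma_0^2$, and hence

$$\sum_{1\le l<i}\frac{\gamma_0}{\gamma_l}\le B_0:=\frac{\beta^{-1/2}}{1-(1+\beta)^{-1/2}}.\tag{4.5}$$

Next we bound the weight $\theta_i$. For 1 ≤ l < i, the point $x_l$ minimizes f on $[a,y_l]$ and $0<\theta_l<1$. Thus $\nabla f(x_l)\cdot(x_l-a)=0$, which also holds for l = 0. By (4.3) and (3.1),

$$t_l\gamma_l=\nabla f(x_l)\cdot(x_l-x_{l+1})\le2\Delta_l/\mu\quad\text{for }0\le l<i.\tag{4.6}$$

Put κ = 2/(μρ) and $E_l=\frac12\theta_l\bar h-p\cdot(a-x_l)$. Then E₀ = 0, and (4.3), Lemma 4.1 and (4.6) imply

$$E_{l+1}=s_lE_l+t_l\bigl(\tfrac12\bar h-p\cdot(a-v_l)\bigr)\le s_lE_l+\kappa\omega\Delta_l.\tag{4.7}$$

The factors $s_l$ may be large, but they also multiply $A_l$:

$$A_{l+1}=s_lA_l+t_l\nabla f(a)\cdot(a-v_l).$$

Lemma 4.1, (4.1) and $\|a-v_l\|\le1$ give $\nabla f(a)\cdot(a-v_l)\ge-(\omega\gamma_l+\gamma_0)/\rho$. Therefore, by (4.6),

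$$s_lA_l\le A_{l+1}+\kappa(\omega+\gamma_0/\gamma_l)\Delta_l.\tag{4.8}$$

Set $d_l=\Delta_l/G_{l+1}\le1$ and, for l ≥ 1, $e_l=\max\{E_l,0\}/A_l$. Since $A_{l+1}\ge G_{l+1}$, (4.7) and (4.8) give $e_1\le\kappa\omega d_0$ and

$$e_{l+1}\le\bigl(1+\kappa\omega d_l+\kappa\gamma_0/\gamma_l\bigr)e_l+\kappa\omega d_l\quad\text{for }1\le l<i.$$

By (4.2), $\sum_{l<i}d_l\le1+\ln(G_i/G_1)\le\ln(1/\bar h)$. Using (4.5), we obtain

$$e_i\le\kappa\omega\ln(1/\bar h)\,\exp\bigl(\kappa\omega\ln(1/\bar h)+\kappa B_0\bigr).$$

The right side does not depend on i or on the run. It tends to zero with $\bar h$, because $\omega=K_1(2\bar h/\mu)^{\alpha/2}$. Choose h₀ so that it is at most 1 whenever $\bar h\le h_0$. Then $E_i\le A_i$, and (4.1) and (4.2) show that

$$\tfrac12\theta_i\bar h\le A_i+p\cdot(a-x_i)\le2A_i+\frac{\gamma_0}{\rho}\|a-x_i\|\le\frac{6G_i}{\mu\rho}.\tag{4.9}$$

In particular $\theta_i\le12c_0/(\mu\rho)<1$, which is (ii).

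It follows that $\nabla f(x_i)\cdot(a-x_i)=0$. Hence

$$A_i=(\nabla f(a)-\nabla f(x_i))\cdot(a-x_i)\ge\mu\|a-x_i\|^2.$$

Split this inner product into its P and Q parts. By (4.4), $\|Q(a-x_i)\|=\theta_i\|Q(a-y_i)\|\le2KR\theta_i$. Thus, by (4.1),

$$A_i\le\Bigl(\frac{\gamma_0+\gamma_i}{\rho}+2KR\theta_i\Bigr)\|a-x_i\|.$$

The last two displays give

$$(\mu G_i)^{1/2}\le(\mu A_i)^{1/2}\le\frac{\gamma_0+\gamma_i}{\rho}+2KR\theta_i.$$

Finally, (4.9) and $G_i\le c_0\bar h$ yield

$$2KR\theta_i\le\frac{24\sqrt2\,K\sqrt{c_0}}{\mu^2\rho}(\mu G_i)^{1/2}\le\tfrac12(\mu G_i)^{1/2}.$$

This proves (iii). □

**Lemma 4.3.** *A stalled cycle with $\bar h\le h_0$ has at most $C_0\ln(1/\bar h)$ iterations, where*

$$C_0=\frac{m_0}{\ln2}+\frac1{\ln(1+\beta)},\qquad m_0=1+\frac{\ln(18/(\mu\rho^2))}{\ln(1+\beta)}.$$

**Proof.** Every run except the last ends with $\gamma_m\le\frac12\gamma_0$. For such a run, Lemma 4.2(iii) gives $G_m\le9\gamma_0^2/(\mu\rho^2)$, so m ≤ m₀ by Lemma 4.2(i). By (4.2), the gaps of all anchors lie in $[\frac12\bar h,\frac12]$, so there are at most $\log_2(1/\bar h)$ such runs. For the last run, Lemma 4.2(i) and (4.2) give $(1+\beta)^m\le8c_0(1+\beta)/\bar h\le1/\bar h$. □

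**Theorem 4.1.** *Under Assumptions 2.1, 2.2, 4.1 and 4.2, the iterates of RSD3 satisfy*

$$f(x^k)-f(x^*)\le C\exp(-c\sqrt k)\quad\text{for all }k\ge1.$$

*The positive constants C and c depend only on μ, L, D, ρ, K, K₁ and α. Moreover, 1/c is bounded by a polynomial in L/μ, D/ρ and KL.*

**Proof.** In the scaled problem, let $H_j=h(x^{j^2})$, j₀ = ⌈(2/h₀)^{1/2}⌉ and c = min{c₀, 1/C₀}. Theorem 3.1 gives $H_j\le h_0$ for j ≥ j₀. For such j, Lemma 4.3 shows that either

$$H_{j+1}\le(1-c_0)H_j\qquad\text{or}\qquad H_{j+1}\le H_j\le e^{-(2j+1)/C_0}.$$

By induction, $H_j\le e^{-c(j-j_0)}$ for j ≥ j₀. By Theorem 3.1 this also holds for 1 ≤ j < j₀. Since the errors decrease, $h(x^k)\le e^{c(j_0+1)}e^{-c\sqrt k}$.

The scaling replaces μ, ρ and K by μ/L, ρ/D and max{1, KL}, which gives the last assertion. □

## 5. Problems that satisfy the assumptions

**Lemma 5.1.** *Suppose that $\operatorname{dist}(x,F)^q\le\Lambda\,\ell(x)$ on S, with q ≥ 2. Then the second inequality of Assumption 4.2 holds with α = 1/(q − 1) and K₁ = Λ^α. If q = 2, both inequalities hold with α = 1 and K = K₁ = Λ.*

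**Proof.** Let v minimize u·v over S, and let z be the point of F nearest to v. Since u·(v − z) ≤ 0,

$$\|v-z\|^q\le\Lambda\nabla f(x^*)\cdot(v-z)\le\Lambda\|u-\nabla f(x^*)\|\,\|v-z\|.$$

Also, dist(v, aff F) ≤ ‖v − z‖. □

**Theorem 5.1.** *Let S be defined by finitely many convex quadratic or affine inequalities $g_j(x)\le0$. Suppose that x\* has Karush–Kuhn–Tucker multipliers that are positive on all binding constraints. Then Assumptions 4.1 and 4.2 hold.*

**Proof.** Let I index the binding constraints, let $\lambda_j$ be the multipliers, and write $g_j(x^*+d)=a_j\cdot d+\frac12d\cdot M_jd$ for j ∈ I. For x = x* + d ∈ S,

$$\ell(x)=-\sum_{j\in I}\lambda_ja_j\cdot d=\sum_{j\in I}\lambda_j\bigl(|g_j(x)|+\tfrac12d\cdot M_jd\bigr).$$

The other constraints are slack at x*. Hence V = {d : $a_j\cdot d=0$ and $M_jd=0$ for j ∈ I}, and Assumption 4.1 holds.

The same identity bounds $|a_j\cdot d|$ and $\|M_jd\|^2$ by multiples of ℓ(x). As ℓ is bounded on S, we get ‖Qd‖² = O(ℓ(x)). The point x* + Pd satisfies the binding constraints and violates the others by O(‖Qd‖). By convexity, x* + Pd/(1 + C′‖Qd‖) lies in F for a suitable constant C′. Thus dist(x, F) = O(‖Qd‖), and Lemma 5.1 applies with q = 2. □

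For general semialgebraic regions we use the standard dimension theory of such sets and the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998). We also need the following consequence of Verdier's stratification theorem.

**Theorem 5.2** (Verdier). *A closed semialgebraic set has a finite partition into semialgebraic C² manifolds, called strata, with the following property. Let $T_z$ be the tangent space at z to the stratum containing z. For each z there is a constant $C_z$ such that $\operatorname{dist}(t,T_{z'})\le C_z\|t\|\,\|z'-z\|$ for all $t\in T_z$ and all z′ in the set sufficiently near z.*

**Proof.** See Verdier (1976) and Loi (1998). □

**Theorem 5.3.** *Let S be semialgebraic. For Lebesgue-almost every b ∈ ℝⁿ, the problem with objective f(x) + b·x satisfies Assumptions 4.1 and 4.2.*

**Proof.** For every b, the functions ℓ and dist(·, F) are continuous and semialgebraic on S and have the same zeros. The Łojasiewicz inequality and Lemma 5.1 give the second inequality of Assumption 4.2.

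Let σ(u) = min{u·v : v ∈ S}. This function is concave, Lipschitz and semialgebraic, and its superdifferential at u is the set F(u) of minimizers. Let V(u) be the subspace parallel to aff F(u). Stratify the graph of σ by Theorem 5.2, and let m(u) be the dimension of the stratum containing z = (u, σ(u)).

For x ∈ F(u), the linear function (u′, s) ↦ x·u′ − s is nonnegative on the graph and vanishes at z. Therefore every vector of $T_z$ has the form (t, x·t). This holds for all x ∈ F(u), so t ⊥ V(u). Consequently

$$m(u)+\dim F(u)\le n,\tag{5.1}$$

and in the case of equality $T_z=\{(t,x\cdot t):t\perp V(u)\}$.

Let Z be the set of pairs (u, x) with x ∈ F(u) for which either (5.1) is strict or x is on the relative boundary of F(u). Partition Z according to the stratum and to dim F(u). Adding the dimensions of base and fiber shows that Z is a semialgebraic set of dimension less than n. Its image under the Lipschitz map (u, x) ↦ u − ∇f(x) therefore has measure zero.

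Take b outside this image, let x* be the corresponding solution, and put u = ∇f(x*) + b. Then x* is in the relative interior of F = F(u), which is Assumption 4.1, and equality holds in (5.1).

For almost every u′ we have m(u′) = n, and then the tangent space is the graph of the linear function ∇σ(u′). These gradients lie in S and so are bounded. Theorem 5.2 now gives

$$\|Q(\nabla\sigma(u')-x^*)\|\le K\|u'-u\|$$

for some K and almost all u′ near u. Every supergradient is a convex combination of limits of gradients taken outside any prescribed null set (Clarke, 1983, Theorem 2.5.1). The bound therefore holds with any v ∈ F(u′) in place of ∇σ(u′), for all u′ near u. Since S is bounded, increasing K makes it hold for all u′. □

## 6. A worst-case test problem

We now consider arbitrary deterministic methods that know f and the constants in the assumptions, but learn about S only by *calls*. In a call, the method submits a cost vector and receives some minimizer over S. A feasible starting point is obtained by a call. Memory and arithmetic are unrestricted, and the output need not be feasible.

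**Theorem 6.1.** *For each N ≥ 1 there is a dimension n = O(N^{3/2}) with the following property. Let f(x) = ½‖x‖². For every deterministic method that makes at most N calls and outputs $\hat x\in\mathbb R^n$, there are a semialgebraic set S and valid answers to the calls such that:*

(i) *Assumptions 2.1, 2.2, 4.1 and 4.2 hold with μ = L = ρ = α = 1, D = 6 and K = K₁ = 64;*

(ii) $\|\hat x-x^*\|\ge2^{-30\sqrt N}$.

The construction nests two chain arguments of the type used by Nemirovski and Yudin (1983). About √N curved directions must be discovered in succession. Each arrives mixed with a much larger flat component, and removing that component takes about √N calls.

Put J = ⌈√N⌉ + 1, N′ = J(J − 1) ≥ N, and

$$\eta=\frac{16^{-J}}{32J^2},\qquad \tau=\frac{2^{-J}\eta}{4J}=8J\,8^J\eta^2.$$

We first work in an orthogonal sum U ⊕ V, with P the projector onto V.

*The curved part.* Let ξ₀, …, ξ_J be an orthonormal basis of U, and put $U_s=\operatorname{span}(\xi_0,\dots,\xi_s)$. Let z* ∈ ℝ^J be the positive unit vector with $z_i^*$ proportional to $2^{-i}$. Let B: ℝ^J → U have the columns

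$$B_1=\eta(\xi_1-\eta z_1^*\xi_0),\qquad B_i=\eta(\xi_i-\xi_{i-1})\ \ (1<i<J),\qquad B_J=\eta(\xi_J/\sqrt2-\xi_{J-1}).$$

Then ‖B‖ ≤ 2η. With $o=(1+(\eta z_1^*)^2)\xi_0$, define the ellipsoid

$$E=\{o+Bz:\|z\|\le1\}.$$

For b ∈ E and s ≥ 1 we have $|\xi_s\cdot b|\le2\eta$. If $u\in U_{s-1}$, only the first s entries of $B^{\mathsf T}u$ can be nonzero, so u·b has a minimizer over E that lies in $U_s$.

*The flat part.* Let V be the sum of N′ copies of ℝ^J, called blocks. Let e₀, …, e_{J−1} be the standard basis of ℝ^J, and let $\zeta_i$ be the vector e₀ in block i. Let T be the J × J tridiagonal matrix with diagonal entries 3 and adjacent entries 1. Its eigenvalues lie in [1, 5]. Let M act as T on each block and as zero on U. Define

$$Y=\{M^{1/2}w:w\in V,\ \|w\|\le1\}+\Bigl\{\frac1J\sum_{i=1}^{N'}\chi_i\zeta_i:0\le\chi_i\le1\Bigr\}.$$

This set contains the unit ball of V, lies in the ball of radius 4, and has diameter at most 2√5 + 1.

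*The feasible region.* Put

$$S_t=(E\cap U_t)+(1+(J-t)\tau)Y\quad(1\le t\le J),\qquad S=\mathrm H(S_1\cup\dots\cup S_J).$$

**Lemma 6.1.** *This problem satisfies part* (i) *of Theorem 6.1. Its solution is x\* = o + Bz\*, and $\xi_J\cdot x^*\ge2^{-J}\eta$.*

**Proof.** The point x* = o + Bz* lies in $S_J$. Its coordinates are 1 along ξ₀, $\eta z_i^*/2$ along $\xi_i$ for 0 < i < J, and $\eta z_J^*/\sqrt2$ along $\xi_J$. The last is at least $2^{-J}\eta$, because $z_J^*\ge\sqrt3\,2^{-J}$. Substitution gives $B^{\mathsf T}x^*=-\frac12\eta^2z^*$. Thus, for b = o + Bz ∈ E,

$$x^*\cdot(b-x^*)=\tfrac12\eta^2(1-z^*\cdot z)\ge\tfrac14\eta^2\|z-z^*\|^2\ge\tfrac1{16}\|b-x^*\|^2.$$

Let $x\in S_t$ have U-component b. Then dist(x, x* + Y) ≤ ‖b − x*‖ + 4(J − t)τ. This is at most 2‖b − x*‖, since for t < J we have $\|b-x^*\|\ge2^{-J}\eta=4J\tau$. Hence

$$\operatorname{dist}(x,x^*+Y)^2\le64\,x^*\cdot(x-x^*).$$

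By convexity, this inequality extends to S. It shows that x* is optimal and that F = x* + Y. Assumption 4.1 follows, and Lemma 5.1 gives Assumption 4.2. Finally, S ⊂ E + (1 + Jτ)Y, whose diameter is less than 6. □

**Lemma 6.2.** *Every polynomial p of degree less than J satisfies $|p(0)|\le4^J\|p(T)e_0\|$.*

**Proof.** Let q₋₁ = 0, q₀ = 1 and $q_{l+1}(t)=(t-3)q_l(t)-q_{l-1}(t)$. Then $q_l(T)e_0=e_l$ for 0 ≤ l < J, and $|q_l(0)|\le4^l$. Expand p in these polynomials and apply the Cauchy–Schwarz inequality. □

**Lemma 6.3.** *Suppose that each cost vector $u_k$, 1 ≤ k ≤ N′, lies in the span of the preceding answers. Then the calls can be answered in turn by minimizers $v_k$ over S that are all orthogonal to $\xi_J$.*

**Proof.** Divide the calls into stages s = 1, …, J − 1 of J calls each. In stage s, answer with a minimizer over $S_1\cup\dots\cup S_s$. Its U-component $b_k$ lies in $E\cap U_s$. For its V-component, use the appropriate multiple of

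$$-\frac{Mu_k}{(u_k\cdot Mu_k)^{1/2}}+\frac1J\Bigl(\zeta_k+\sum_{i<k,\ u_k\cdot\zeta_i<0}\zeta_i\Bigr),$$

where the first term is omitted if $Mu_k=0$. By induction, $u_k$ vanishes on all blocks i ≥ k, so this vector does minimize $u_k\cdot w$ over Y. The answer therefore has the form

$$v_k=w_k+\nu_kMu_k,\qquad w_k=b_k+\sum_{i\le k}\sigma_{ki}\zeta_i,$$

with scalars $\nu_k$, $\sigma_{kk}\ge1/J$ and $\sigma_{ki}\in\{0,\sigma_{kk}\}$. It remains to prove that no $S_t$ with t > s contains a better point.

Let $u=u_k$ be a cost vector of stage s. Induction on k shows that

$$u=\sum_{j<k}p_j(M)w_j$$

for polynomials $p_j$ of degree at most k − 1 − j. The U-component of u is thus $\sum_jp_j(0)b_j\in U_s$. Its i-th block is $u^{(i)}=\sum_{i\le j<k}\sigma_{ji}p_j(T)e_0$.

Solve the triangular system

$$\sum_{i\le j}\sigma_{ji}a_i=\xi_s\cdot b_j\qquad(j<k).$$

The right side vanishes for calls j before stage s, and so does $a_j$. For the remaining calls, which number fewer than J, we have $|a_j|\le2\eta J+\sum_{i<j}|a_i|$. Hence $\sum_i|a_i|\le2^{J+1}\eta J$.

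The polynomial $p=\sum_{j<k}(\xi_s\cdot b_j)p_j$ has degree less than J, because only calls of stage s contribute to it. It satisfies $p(0)=\xi_s\cdot u$ and $p(T)e_0=\sum_ia_iu^{(i)}$. Lemma 6.2 gives

$$|\xi_s\cdot u|\le2J\,8^J\eta\,\|Pu\|.\tag{6.1}$$

Let u′ be the projection of u onto $U_{s-1}$. Put φ = min{u′·b : b ∈ E} and ψ = −min{u·w : w ∈ Y}. Then ψ ≥ ‖Pu‖, and φ is attained in $E\cap U_s$. Therefore

$$\min_{x\in S_s}u\cdot x\le\varphi+2\eta|\xi_s\cdot u|-(1+(J-s)\tau)\psi,$$

$$\min_{x\in S_t}u\cdot x\ge\varphi-2\eta|\xi_s\cdot u|-(1+(J-t)\tau)\psi.$$

For t > s, the second right side minus the first is at least $\tau\|Pu\|-4\eta|\xi_s\cdot u|$. By (6.1) and the choice of τ, this is nonnegative. □

**Proof of Theorem 6.1.** We remove the span condition by the standard rotation argument (Nemirovski and Yudin, 1983; Carmon et al., 2020). We may suppose that exactly N calls are made. Let n = dim(U ⊕ V) + N + 1. We construct a linear isometry Φ: U ⊕ V → ℝⁿ while the method runs.

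Before call k, Φ is defined on $X_{k-1}=\operatorname{span}(v_1,\dots,v_{k-1})$. When the method submits $c_k$, let $u_k\in X_{k-1}$ satisfy $u_k\cdot x=c_k\cdot\Phi x$ for all $x\in X_{k-1}$. Obtain $v_k$ from Lemma 6.3. If $X_k\ne X_{k-1}$, map the new orthogonal unit direction to a unit vector orthogonal to $\Phi X_{k-1}$ and to $c_1,\dots,c_k$. Return $\Phi v_k$.

After the method outputs $\hat x$, extend Φ isometrically so that $\Phi(X_N^\perp)$ is orthogonal to $\hat x$ and to all the $c_k$. The choice of n leaves room for these extensions.

Now $\Phi^{\mathsf T}c_k=u_k$, so all answers are valid for the region ΦS, which satisfies (i) by Lemma 6.1. Also $\Phi^{\mathsf T}\hat x\in X_N$, which is orthogonal to $\xi_J$. Since 2 ≤ J ≤ 3√N, the distance from $\hat x$ to the solution Φx* is at least

$$2^{-J}\eta=32^{-J-1}J^{-2}\ge2^{-10J}\ge2^{-30\sqrt N}.\qquad\square$$

Since h(x) ≥ ½μ‖x − x*‖² on S, Theorems 4.1 and 6.1 match. On the class with the constants of Theorem 6.1(i) and unrestricted dimension, the deterministic complexity of finding a feasible point with error at most ε is Θ(log²(1/ε)) calls, and RSD3 attains it. In the worst case over this class, a larger master problem can therefore save at most a constant factor. The lower bound does not exclude linear rates whose constants depend on the dimension, or methods that use an explicit description of S.
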